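# Saying Less: When the Omission of Irrelevant Data Helps, and When It Hurts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greiner, Grove and Kogan studied learning from a teacher who hides attribute values that are not needed to classify an example. Their algorithms assume that the visible values come from a path or a term of the target. We ask what can be learned when the teacher may show *any* sufficient set of values.

If the teacher shows at most $a$ values on positive examples and $b$ on negative ones, then every Boolean function is learnable, and the optimal mistake bound is exactly $\binom{a+b}{a}$. We give a PAC algorithm whose running time is polynomial in this number and in the number $n$ of attributes, even with corrupted data. In particular, explanations of length $O(\log n)$ always give polynomial time. With explanations of length $w$, decision trees with $s$ leaves are learnable in time $\mathrm{poly}(n)\,w^{O(\log s)}$.

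Long explanations can be worse than none. If one-way functions exist, 3-decision lists, which are easy to learn from complete examples, become hard to learn when every example is reduced to its unique minimal explanation.

**Keywords:** blocked attributes, certificates, sufficient reasons, PAC learning, decision trees, decision lists

# 1 Introduction

Suppose a hospital asks its doctors to justify each diagnosis by recording test results that suffice to establish it. The doctors agree on every diagnosis, but they reason differently. One records the cheapest sufficient tests, another the most familiar, and a third adds a few that were not needed. No justification need ever appear twice. Can a student learn to diagnose new patients from these files?

Greiner, Grove and Kogan [GGK97] call such a record keeper a *superfluous-value blocker*. Their definition covers all of these doctors. Their algorithms, however, treat blockers that report a path of the target tree or a term of the target DNF formula, possibly shortened or lightly corrupted. There are few paths or terms, so the learner can collect them.

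We ask what the definition alone provides. Call the visible values an *explanation*, and suppose explanations have length at most $w$. We prove three things.

1. **Short explanations suffice for every concept.** The time needed is $2^{O(w)}\mathrm{poly}(n)$, with no other assumption on the target, the distribution or the teacher. We also determine the sample complexity up to a constant factor.
2. **For decision trees, longer explanations still help.** Time $w^{O(\log s)}\mathrm{poly}(n)$ suffices.
3. **In general, omitting irrelevant values can destroy learnability.** Under cryptographic assumptions this happens for several standard classes, and the time $2^{O(w)}$ is optimal for them.

Section 2 fixes the model. Section 3 treats arbitrary concepts and then decision trees. Section 4 considers corrupted data and the harm done by long explanations. The proofs are in the Appendix.

**Motivation and Related Work:** Explanations are called certificates in complexity theory, and minimal ones are called sufficient reasons in work on explainable classifiers [DH20]. They are defined by the function, so they need not follow any particular representation of it.

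For arbitrary blockers, the best earlier bound we know is $n^{O(w)}$, which comes from Valiant's elimination algorithm [Val84]. From complete examples, the best known bound for trees is $n^{O(\log s)}$ [EH89]. Vardi [Var26] shows that $(\log n)$-juntas, and hence $n$-leaf trees, cannot be learned from complete examples in time $n^{o(\log n/(\log\log n)^2)}$, unless learning with errors (LWE) has a subexponential-time algorithm. Our results give polynomial time under every blocker with $w=O(\log n)$. They give time $n^{O(\log\log n)}$ for polynomial-size trees when $w$ is polylogarithmic.

Restriction access [DRWY12] and discriminative feature feedback [DDRS18] also enrich examples, but tie the extra information to a representation of the target. The models of [GKS03, Mic10] allow general partial examples and ask for predictions on partial examples. Here, as in [GGK97], test instances are complete. The learner must therefore cope with arbitrary values in the hidden positions. This resembles adversarially robust learning, where computational obstacles are also known [BLPR19].

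We borrow several ideas.

- Our exact bound applies the skew set-pairs theorem [Fra82, Kal84] to Valiant's algorithm.
- Lemma A is a form of the weighted set-pairs inequality [Tuz87], and a monotone analogue of the mild restriction lemma of Lovett, Wu and Zhang [LWZ20].
- Conjunctions of weakened DNF formulae appear in Bshouty's monotone theory [Bsh95]. Random sets that avoid a small set appear in the disjointness protocol of [HW07].
- The tree algorithm combines the leaf ordering of [EH89, Blu92] with the replacement of sunflowers by their cores [Raz85].
- The hardness proof uses Naor-style commitments [Nao91], and checks a computation by a DNF formula as in [AK95].

# 2 Framework

We identify an instance $x\in\{0,1\}^n$ with the set of $n$ literals that it makes true. A *description* is a subset $E$ of an instance, and each instance containing $E$ is a *completion* of $E$. A concept is any function $\varphi:\{0,1\}^n\to\{T,F\}$.

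**Model of Blocking:** Instances are drawn independently from an unknown distribution $P$. For each instance $x$, the learner sees $\varphi(x)$ and a description $E\subseteq x$ chosen by a blocker. The blocker may be randomized and may depend on $\varphi$ and $P$.

**Definition 1 ("Explanation")** *A description $E\subseteq x$ is an* explanation *of $x$ if $\varphi$ is constant on the completions of $E$. A* superfluous-value blocker *always reports an explanation. It is an* $(a,b)$-blocker *if, on the instances that occur, it reports at most $a$ literals when the label is $T$ and at most $b$ when the label is $F$. A* $w$-blocker *is a $(w,w)$-blocker.*

The learner knows $a,b\ge1$. Explanations need not be minimal, and instances of probability zero need not have short explanations.

**Performance Criterion:** A PAC learner must output, with probability at least $1-\delta$, a hypothesis $h$ with $\Pr_{x\sim P}[h(x)\ne\varphi(x)]\le\epsilon$. We take $\epsilon,\delta\le1/2$. Running time includes one evaluation of $h$.

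In the on-line version, the learner sees a complete instance, predicts its label, and then receives the label and an explanation. We count the mistakes of a deterministic learner on a worst-case sequence.

**Notation:** For a set $S$ of literals, $\bar S$ is the set of their negations. Two sets $S,S'$ *conflict* if $S\cap\bar S'\neq\emptyset$. Every positive explanation conflicts with every negative one, since otherwise they would have a common completion.

A hypothesis *settles* the example $(E,y)$ if it returns $y$ on every completion of $E$. A *$k$-decision list* is a sequence of rules "term $\to$ label", each term having at most $k$ literals and the last term being empty. The first satisfied rule gives the label.

# 3 Learning from Short Explanations

## 3.1 Learning Arbitrary Concepts

We first ignore running time. The algorithm ELIMINATE starts with all clauses of at most $b$ literals. It deletes a clause when it receives a positive explanation disjoint from that clause, and it predicts with the conjunction of the survivors. Although there may be about $n^b$ clauses, the number of mistakes does not depend on $n$.

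**Theorem 1** *For every concept and every $(a,b)$-blocker,* ELIMINATE *makes at most $\binom{a+b}{a}$ mistakes, and it PAC-learns from*

$$O\left(\frac1\epsilon\left[\binom{a+b}{a}+\ln\frac1\delta\right]\right)$$

*examples. If $n\ge a+b$, no learner has a smaller mistake bound. For $\epsilon\le 1/8$ and $\delta\le1/100$, the sample bound is then also optimal up to a constant factor.*

For an efficient algorithm, one might try the LEARN-DNF procedure of [GGK97], which returns the disjunction of the positive explanations. But no learner that returns a DNF formula or a decision tree can run in time $2^{O(w)}\mathrm{poly}(n)$.

**Proposition 2** *There are a concept on $w^2$ attributes, a distribution and a $w$-blocker such that every DNF formula with error at most $1/16$ has at least $\frac12w^{w/2}$ terms.*

Our remedy is to choose a random set $R$ of literals and erase it from every positive explanation. The shortened terms subsume one another so often that few are needed. Their disjunction may accept many negative instances. However, it still rejects an instance with negative explanation $B$ whenever $R$ misses $\bar B$. We therefore repeat the experiment and take the conjunction of the results.

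Set

$$p=\frac a{a+b},\qquad q=(1-p)^b,\qquad N=\left\lceil\frac1q\ln\frac8{\epsilon\delta}\right\rceil,\qquad M=\lceil 2Np^{-a}\rceil ,$$

and let $K=p^{-a}/q$. The number $\binom{a+b}{a}p^aq$ is the largest of $a+b+1$ binomial probabilities, so

$$\binom{a+b}{a}\le K\le(a+b+1)\binom{a+b}{a}.$$

When $a=b=w$ we have $K=4^w$.

```
Algorithm BUILD( list of positive explanations )
  For k = 1..N
    Put each of the 2n literals in R_k independently with probability p
    Let D_k be the empty disjunction
  For each explanation A in the list, and for k = 1..N
    If no term of D_k is a subset of A, add the term A \ R_k to D_k
    If more than M terms have been added in all, abort
  Return D_1 ∧ ... ∧ D_N
End BUILD
```

Figure 1: The BUILD procedure

The algorithm LEARN-SHORT draws $m=\lceil\frac2\epsilon(2M+8\ln\frac4\delta)\rceil$ examples. It calls BUILD on the positive ones, with fresh random sets each time, until a call does not abort.

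**Theorem 3** LEARN-SHORT *PAC-learns every concept under every $(a,b)$-blocker. It uses $m=O(\frac K\epsilon\ln\frac1{\epsilon\delta})$ examples and expected time $O(m(n+aM))$. Its hypothesis is a conjunction of DNF formulae with at most $M=O(K\ln\frac1{\epsilon\delta})$ terms in all.*

The algorithm never reads a negative example. It needs only that short negative explanations exist.

## 3.2 Learning Decision Trees

Now let the target be a decision tree with at most $s\ge2$ leaves, and put $r=\lfloor\log_2s\rfloor$. An explanation need not contain any path of the tree, and the attribute at the root may be hidden in most examples.

The algorithm works on a fixed sample and keeps a list of *stored* sets, each of at most $r$ literals. Every stored set $\Lambda$ comes with a classifier $h_\Lambda$ such that

$$h_\Lambda\text{ settles every training example that does not conflict with }\Lambda. \tag{1}$$

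The goal is to store the empty set.

Call a set *covered* if it contains a stored set. An example $(E,y)$ is *live* at $\Lambda$ if $E$ does not conflict with $\Lambda$ and $\Lambda\cup\{\ell\}$ is uncovered for every $\ell\in E$. An uncovered set $\Lambda$ is *ready* if one of the following rules applies. Both rules refer only to the sets stored so far.

- **Split.** Suppose all examples live at $\Lambda$ have the same label $y$ (if none is live, take $y=F$). On input $x$, the classifier $h_\Lambda$ finds the first stored $\Lambda'$ that is contained in $\Lambda\cup\{\ell\}$ for some $\ell\in x$, and returns $h_{\Lambda'}(x)$. If there is none, it returns $y$.
- **Vote.** Scan the stored sets in order. Pick $\Lambda'$ whenever $\Lambda'\setminus\Lambda$ is disjoint from all sets picked earlier. If the scan reaches $2w+1$ picks, let $h_\Lambda$ be the majority vote of their classifiers.

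Vote is where brevity is used: an explanation of length $w$ conflicts with at most $w$ pairwise disjoint sets.

If Vote does not apply to an uncovered $\Lambda$, let $H(\Lambda)$ be the union of the sets $\Lambda'\setminus\Lambda$ over the picks. Then

$$|H(\Lambda)|\le2wr,\qquad H(\Lambda)\cap\Lambda=\emptyset,\qquad H(\Lambda)\text{ meets every stored set.} \tag{2}$$

These small sets tell the algorithm where to look next.

```
Algorithm LEARN-TREE( sample )
  While the empty set is not stored
    Let Λ = SEARCH( ∅ )
    Store an inclusion-minimal ready subset of Λ, with its classifier
  Return h_∅
End LEARN-TREE

Procedure SEARCH( Λ )        /* Λ is uncovered */
  If Λ is ready, return Λ
  If |Λ| = r, fail
  Let A be a positive and B a negative explanation live at Λ
  For each ℓ in A ∪ B
    If Vote applies to Λ ∪ {ℓ}, return Λ ∪ {ℓ}
  Let C consist of the negations of the literals of A ∪ B,
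      together with the literals of H(Λ ∪ {ℓ}) for all ℓ in A ∪ B
  For each c in C such that Λ ∪ {c} is uncovered
    If SEARCH( Λ ∪ {c} ) returns a set, return that set
  Fail
End SEARCH
```

Figure 2: The LEARN-TREE algorithm

**Theorem 4** *For $w\ge2$, decision trees with at most $s$ leaves are PAC-learnable under every $w$-blocker in expected time $w^{O(\log s)}\,\mathrm{poly}(n,1/\epsilon,\ln(1/\delta))$.*

At $w=n$ this recovers the bound of [EH89], now under arbitrary superfluous-value blocking. The exponent is nearly optimal. Taking $n=w=s$ and hiding nothing, Vardi's result rules out an exponent of $o(\log s/(\log\log s)^2)$ under the LWE assumption above.

# 4 Extensions: Corrupted Data and Long Explanations

## 4.1 Corruption of the Training Data

A teacher may give a wrong label, omit a required value or say too much. To allow all of these, let triples $(x,E,y)$ with $E\subseteq x$ come from an arbitrary distribution. The learner sees $(E,y)$.

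Call $(E,y)$ *valid* for $\varphi$ if $\varphi$ settles it and $|E|$ obeys the bound, $a$ or $b$, for its label. Define

$$\mathrm{opt}=\min_\varphi\Pr[(E,y)\text{ is not valid for }\varphi],$$

where the minimum is over all Boolean functions. In addition, an adversary may inspect the sample and replace an $\eta$ fraction of it by arbitrary labeled descriptions, as in [BEK02]. Examples of both labels may be corrupted at once, a case that the adversarial results of [GGK97] do not cover.

The algorithm LEARN-ROBUST has three steps.

1. Discard the examples that are too long.
2. Join a positive and a negative example by an edge if they do not conflict. Discard a minimum vertex cover of this bipartite graph. (A similar step is used for metric data in [GKK14].)
3. Call BUILD on the remaining positive examples. Repeat until a call does not abort and, for all but $\epsilon m/4$ of the remaining negative examples $(B,F)$, some $R_k$ misses $\bar B$. Here $m$ is the original sample size.

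**Theorem 5** *With $m=O\big((aM\ln(2n)+\ln\frac1\delta)/\epsilon^2\big)$ examples and expected time polynomial in $m$ and $n$,* LEARN-ROBUST *returns a hypothesis $h$ such that, with probability at least $1-\delta$,*

$$\Pr[h(x)\ne y]\le\mathrm{opt}+2\eta+\epsilon .$$

## 4.2 Omissions That Hurt

It may seem that hiding irrelevant values is at worst useless, because the learner can fill them in with zeros. But this changes the distribution, and a hypothesis that is accurate on the filled-in examples may fail on real ones. For some classes the difficulty can be overcome.

**Proposition 6** *Linear threshold functions and 2-decision lists are PAC-learnable in polynomial time under every superfluous-value blocker.*

From complete examples, quadratic threshold functions and 3-decision lists are also learnable in polynomial time [BEHW89, Riv87]. For them, blocking does real damage.

Call $G:\{0,1\}^\lambda\to\{0,1\}^{4\lambda}$ an *$S$-secure generator*, where $S\le2^\lambda$, if no circuit of size $S$ distinguishes its output from a uniform string with advantage above $1/S$.

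**Theorem 7** *Suppose an $S$-secure generator has a circuit with $g$ gates. Then, on $n=O(g+\lambda)$ attributes, PAC-learning with $\epsilon=\delta=1/4$ requires time $S^{\Omega(1)}/\mathrm{poly}(n)$ in each of the following settings.*

1. *The target is at once a 3-decision list, a quadratic threshold function and a DNF formula with $O(n)$ terms. The superfluous-value blocker hides a fixed set of attributes in positive examples and nothing in negative ones.*
2. *The target is a 3-decision list. Every instance that occurs has exactly one minimal explanation, and the blocker reports it.*

In the second setting the teacher makes no adversarial choice. Every teacher who reports minimal explanations produces the same data.

If there are one-way functions secure against polynomial-size circuits, then $g$ can be polynomial and $S$ superpolynomial in $\lambda$ [HILL99]. Under that assumption, Proposition 6 is sharp in both degree and width.

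A stronger assumption is that $g=O(\lambda)$ and $S=2^{\Omega(\lambda)}$ are achievable; see [App17] for such generators. Then DNF formulae with $O(n)$ terms require time $2^{\Omega(n)}$ under blocking, although $2^{\tilde O(n^{1/3})}$ suffices from complete examples [KS04]. We can also run the construction on $\Theta(w)$ attributes and always hide the rest. So, under this assumption, polynomial-size DNF formulae are learnable in polynomial time under every $w$-blocker exactly when $w=O(\log n)$.

# 5 Conclusion

An explanation need not reflect how the teacher computes in order to be useful. If explanations have logarithmic length, every concept is efficiently learnable, even from corrupted data. Minimality is no substitute for brevity: a teacher who removes all the irrelevant values can, under standard assumptions, turn an easy problem into a hard one.

Two questions remain. We do not know whether Theorem 4 extends to corrupted data. Nor do we know whether its bound can be lowered to $(2+w/\log s)^{O(\log s)}$, which would join it smoothly to Theorem 3.

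# A Proofs

We use the following published facts.

**Skew set pairs** [Fra82, Kal84]. Suppose $|A_i|\le a$, $|H_i|\le b$ and $A_i\cap H_i=\emptyset$ for $i=1,\dots,t$, and $A_j\cap H_i\ne\emptyset$ whenever $j<i$. Then $t\le\binom{a+b}{a}$.

**Sunflowers** [ER60]. A sunflower is a family of sets whose pairwise intersections all equal one set, its core. A family of $j$-element sets with no sunflower of $t$ members has at most $j!\,(t-1)^j$ members.

**Sample size** [BEHW89, EHKV89]. For $\epsilon\le1/8$ and $\delta\le1/100$, PAC-learning all labelings of a set of $d\ge2$ points requires $\Omega((d+\ln\frac1\delta)/\epsilon)$ examples.

**Hashing** [IKOS08]. There is a pairwise independent family of functions $\{0,1\}^k\to\{0,1\}^k$, each computed by a circuit of size $O(k)$.

We also use the usual Occam argument, applied to settling. Let $\mathcal H$ be a finite class and draw $(\ln|\mathcal H|+\ln\frac1\delta)/\epsilon$ examples. A hypothesis that errs on $x$ does not settle the example made from $x$. So, by a union bound, with probability at least $1-\delta$ every $h\in\mathcal H$ that settles the sample has error at most $\epsilon$.

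**Lemma A.** *Run* BUILD, *without the abort step, on any fixed list $A_1,A_2,\dots$ of sets of size at most $a$. The expected number of terms in each $D_k$ is at most $p^{-a}$.*

**Proof:** Write $R=R_k$. Let $X_t$ be the event that no $j<t$ has $A_j\subseteq A_t\cup R$.

After $A_j$ is processed, $D_k$ has a term contained in $A_j$. All terms are disjoint from $R$, so this term lies in $A_j\setminus R$. If $A_j\subseteq A_t\cup R$, the term lies in $A_t$. Hence $A_t$ adds a term only if $X_t$ holds.

Let $Y_t$ be the event that $t$ is the first index with $A_t\subseteq R$. This is the intersection of $X_t$ with the event $A_t\subseteq R$. Since $X_t$ depends only on $R\setminus A_t$, we get $\Pr[Y_t]\ge p^a\Pr[X_t]$. The events $Y_t$ are disjoint, so $\sum_t\Pr[X_t]\le p^{-a}$. ∎

**Lemma B.** *Suppose a learner processes $m\ge(2U+8\ln\frac1\gamma)/\alpha$ random examples. Suppose the set of positive instances that it rejects never grows, and it makes an update whenever an example comes from that set. Then, with probability at least $1-\gamma$, either it makes more than $U$ updates or the final probability of that set is at most $\alpha$.*

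**Proof:** Couple the examples with independent coins of bias $\alpha$ so that, while the set has probability above $\alpha$, heads forces an update. The conclusion can then fail only if there are at most $U\le m\alpha/2$ heads. By the Chernoff bound this has probability at most $e^{-m\alpha/8}\le\gamma$. ∎

**Proof of Theorem 1:** Let $x$ be negative with explanation $B$, where $|B|\le b$. The clause $\bar B$ meets every positive explanation, so it is never deleted, and $x$ is always rejected.

Call a round an update if some clause is deleted in it. If a positive $x$ is rejected, some surviving clause is disjoint from $x$ and hence from its explanation. So every mistake causes an update.

In the $i$-th update, let $A_i$ be the explanation and $H_i$ a deleted clause. Then $A_i\cap H_i=\emptyset$. For $j<i$ the clause $H_i$ survived $A_j$, so $A_j\cap H_i\ne\emptyset$. There are therefore at most $\binom{a+b}{a}$ updates. Lemma B gives the sample bound.

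For the lower bounds, consider concepts that depend on the first $a+b$ attributes. They are $T$ when more than $a$ of these are 1, are $F$ when fewer than $a$ are 1, and are arbitrary when exactly $a$ are 1. Use only the $\binom{a+b}{a}$ instances with exactly $a$ ones among these attributes and zeros elsewhere.

A positive instance is explained by its $a$ ones. A negative instance is explained by its $b$ zeros among the first $a+b$ attributes. These explanations are functions of the instance and its label, so they add no information. Every labeling of the instances is possible. An adversary can thus force a mistake on each of them, and the sample size bound applies with $d=\binom{a+b}{a}$. ∎

**Proof of Proposition 2:** Arrange the attributes in a $w\times w$ matrix, and let $\varphi$ say that every row contains a 1. A positive instance has a single uniformly placed 1 in each row. A negative instance is obtained from a random positive one by zeroing a uniform row. The labels are equally likely. The $w$ ones, or the $w$ zeros of the empty row, form an explanation.

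A DNF formula with error at most $1/16$ errs on at most $1/8$ of each class. Call a term *thin* if its unnegated variables lie in at most $w/2$ rows. If a positive instance satisfies a thin term, then zeroing a uniform row keeps that term satisfied with probability at least $1/2$. So at most $1/4$ of the positive instances satisfy a thin term, and at least $5/8$ satisfy a term that is not thin. Each such term accepts at most a $w^{-w/2}$ fraction of them. ∎

**Proof of Theorem 3:** Consider one call of BUILD on a random sample.

For each negative $x$ of nonzero probability, fix an explanation $B$ with $|B|\le b$. Every positive explanation $A$ meets $\bar B$. If $R_k$ misses $\bar B$, then every term $A\setminus R_k$ meets $\bar B$, and so $D_k(x)=F$. The probability that no $R_k$ misses $\bar B$ is at most $(1-q)^N\le\epsilon\delta/8$. By Markov's inequality, with probability at least $1-\delta/4$ the accepted negative instances have total probability at most $\epsilon/2$.

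Now fix $R_1,\dots,R_N$. The set of rejected positive instances only shrinks. If $x$ is in this set, some $D_k$ has no term contained in $x$, so any explanation of $x$ adds a term. Apply Lemma B with $U=M$, $\alpha=\epsilon/2$ and $\gamma=\delta/4$. Together with the previous paragraph, it shows that the call finishes with error above $\epsilon$ with probability at most $\delta/2$.

For every fixed sample, Lemma A and Markov's inequality show that a call finishes with probability at least $1/2$. Conditioning on finishing therefore at most doubles the probability of a bad hypothesis, giving at most $\delta$. The expected number of calls is at most 2. Since $N\le M\le m$, each call takes time $O(m(n+aM))$. ∎

**Proof of Theorem 4:** If $r>w$, then $4^w\le s^2$ and Theorem 3 suffices. Assume $r\le w$ and run LEARN-TREE.

*Step 1: property (1) holds.* We use induction on the order of storing. Let $(E,y')$ be a training example that does not conflict with $\Lambda$, and let $x$ be any completion of $E$.

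Suppose $h_\Lambda$ comes from Split. If it calls $h_{\Lambda'}$ with $\Lambda'\subseteq\Lambda\cup\{\ell\}$ and $\ell\in x$, then $\bar\ell\notin E$. So $E$ does not conflict with $\Lambda'$, and the answer is $y'$. If it makes no call, then $\Lambda\cup\{\ell\}$ was uncovered for every $\ell\in E\subseteq x$. So the example was live, and the default label is $y'$.

Suppose $h_\Lambda$ comes from Vote. The $2w+1$ sets $\Lambda'\setminus\Lambda$ are pairwise disjoint, so $E$ conflicts with at most $w$ of the picked sets. At least $w+1$ voters return $y'$.

*Step 2: while $\emptyset$ is not stored, Split applies to some uncovered set of size at most $r$.* We may assume that no path of the target tree tests an attribute twice. At each internal node, call the edge to the child with fewer leaves *light* and the other edge *heavy*, breaking ties arbitrarily. For a leaf $u$, let $\Lambda(u)$ be the set of literals on the light edges of its path. Then $|\Lambda(u)|\le r$.

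Order the leaves depth first, taking light edges first. The last leaf has $\Lambda(u)=\emptyset$, which is uncovered. Let $u$ be the first leaf whose set is uncovered, and put $\Lambda^*=\Lambda(u)$.

Let $E$ be an explanation whose label differs from that of $u$, and suppose $E$ does not conflict with $\Lambda^*$. It must conflict with the path to $u$, and so it does so at a heavy edge. Thus $E$ contains the literal $\ell$ of the sibling light edge.

Let $u'$ be the last leaf below that light edge. It precedes $u$, so $\Lambda(u')$ is covered. It is reached from that edge by heavy edges only, so $\Lambda(u')\subseteq\Lambda^*\cup\{\ell\}$. Hence $E$ is not live at $\Lambda^*$. All examples live at $\Lambda^*$ therefore have the label of $u$.

*Step 3:* SEARCH *succeeds.* We show, by downward induction on $|\Lambda|$, that SEARCH$(\Lambda)$ returns a set whenever $\Lambda\subseteq\Lambda^*$. This is clear if $\Lambda$ is ready, and in particular if $\Lambda=\Lambda^*$.

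Otherwise $|\Lambda|<r$, and live examples of both labels exist because Split does not apply. Suppose the call does not return in its first loop. One of the two chosen explanations, say $E\in\{A,B\}$, is not live at $\Lambda^*$. There are two possible reasons.

- $E$ conflicts with $\Lambda^*$. Then $\Lambda^*\setminus\Lambda$ contains a literal of $\bar E$.
- For some $\ell\in E$, the set $\Lambda^*\cup\{\ell\}$ contains a stored set. By (2), that stored set meets $H(\Lambda\cup\{\ell\})$ in a literal outside $\Lambda\cup\{\ell\}$. This literal lies in $\Lambda^*\setminus\Lambda$.

In both cases some $c\in C$ lies in $\Lambda^*\setminus\Lambda$. The set $\Lambda\cup\{c\}$ is uncovered because $\Lambda^*$ is, so the induction hypothesis applies to it.

Every returned set is ready and has at most $r$ literals. The recursion has depth at most $r$ and branching at most $2w+4w^2r$.

*Step 4: few sets are stored.* Stored sets are distinct, since each was uncovered when it was stored. Suppose $2wr+2$ stored sets of the same size form a sunflower with core $Z$. Consider the moment just before the last of them was stored. Then $Z$, a proper subset of that last set, was uncovered, and by minimality it was not ready.

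By (2), $H(Z)$ then meets each of the $2wr+1$ earlier members outside $Z$. Those parts are pairwise disjoint, while $|H(Z)|\le2wr$. This is a contradiction. By the sunflower bound, the number of stored sets is at most

$$Q=\sum_{j=0}^r j!\,(2wr+1)^j=w^{O(r)}.$$

So the algorithm stops within $Q$ rounds, and $h_\emptyset$ settles the sample by (1).

*Step 5: generalization and time.* The hypothesis is determined by the list of stored sets, each tagged with "Vote" or with its default label. There are at most $(3(2n+1)^r+1)^Q$ such lists. By the Occam argument, $m=O((Qr\ln(2n)+\ln\frac1\delta)/\epsilon)$ examples suffice.

Each round examines $w^{O(r)}$ sets, including the at most $2^r$ subsets of the returned set, in time $\mathrm{poly}(Q,m,n)$ each. To evaluate $h_\emptyset(x)$, compute all the values $h_\Lambda(x)$ in the order of storing. This takes time $\mathrm{poly}(Q,n)$. ∎

**Proof of Theorem 5:** Let $\varphi$ attain opt. Call an example bad if it was replaced or is not valid for $\varphi$. By Hoeffding's inequality, with probability at least $1-\delta/2$ there are at most $(\mathrm{opt}+\eta+\epsilon/4)m$ bad examples.

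Every overlong example is bad. Two valid examples with opposite labels conflict, so the remaining bad examples form a vertex cover. Hence the number of discarded examples is at most the number of bad ones. A minimum vertex cover of a bipartite graph can be found in polynomial time.

A finished call of BUILD settles every surviving positive example $A$, because each $D_k$ has a term contained in $A$. A surviving negative example $B$ conflicts with every surviving positive one. It is therefore settled whenever some $R_k$ misses $\bar B$.

The expected number of negative examples with no such $R_k$ is at most $\epsilon\delta m/8$. This number exceeds $\epsilon m/4$ with probability at most $\delta/2\le1/4$. By Lemma A, a call aborts with probability at most $1/2$. So each call is accepted with probability at least $1/4$.

Counting replaced, discarded and unsettled examples, the output fails to settle at most $(\mathrm{opt}+2\eta+\epsilon/2)m$ examples of the original sample.

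Every possible output can be written as a string of $2M$ symbols, each a term of at most $a$ literals, a separator or a blank. So there are at most $((2n+1)^a+2)^{2M}$ possible outputs. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ each of them has a probability of failing to settle that is within $\epsilon/2$ of its frequency on the original sample. Finally, $h(x)=y$ whenever $h$ settles $(E,y)$. ∎

**Proof of Proposition 6:** Both classes have $2^{\mathrm{poly}(n)}$ members, so it suffices to find a member that settles the sample.

For threshold functions, write values and labels as $\pm1$. Use variables $\theta$, $c_i$ and $d_i$ with $d_i\ge c_i$ and $d_i\ge-c_i$. For each example impose

$$y\Big(\sum_{i\text{ shown}}c_ix_i-\theta\Big)-\sum_{i\text{ hidden}}d_i\ge1 .$$

A suitably scaled representation of the target, with $d_i=|c_i|$, satisfies this linear program. Every solution settles the sample.

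For 2-decision lists we adapt Rivest's algorithm [Riv87]. Call a rule $t\to y$ *safe* if no completion of an example with the other label satisfies $t$ while failing all terms already in the list. Safety is decided by one 2-SAT computation per example.

Append safe rules with new terms until the empty term has been appended. The first rule of the target whose term is not yet in the list is always safe, so the process never gets stuck. It ends after $O(n^2)$ steps with a list that settles the sample. ∎

**Proof of Theorem 7:** *A binding circuit.* Let $G$ be the generator. Draw $e:\{0,1\}^\lambda\to\{0,1\}^{4\lambda}$ from the linear-size pairwise independent family, padding the input with zeros. The probability that

$$G(\rho)\oplus e(v)=G(\rho')\oplus e(v')$$

for some $\rho,\rho'$ and some $v\ne v'$ is at most $2^{2\lambda}\binom{2^\lambda}{2}2^{-4\lambda}<1$. Fix an $e$ for which this never happens. Then $u=G(\rho)\oplus e(v)$ determines $v$.

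Compute $u$ from $(\rho,v)$ by a circuit of $O(g+\lambda)$ NAND gates, with a separate gate for each output bit. For each input bit $z$, add a gate computing $\mathrm{NAND}(z,z)$. The attributes are the input bits and the gate values.

An assignment is *consistent* if every gate value is correct. Flipping any one attribute of a consistent assignment makes it inconsistent. Inconsistency is expressed by a DNF formula with $O(n)$ terms of at most three literals.

*Setting 1.* For a secret $v^*\in\{0,1\}^\lambda$, let $\varphi(x)=T$ if and only if $x$ is inconsistent or $v=v^*$. This is a DNF formula with $O(n)$ terms. It is also the 3-decision list

$$(\text{a gate is violated})\to T;\qquad (v_j\ne v_j^*)\to F;\qquad\text{otherwise }T,$$

where each displayed rule stands for all rules of that form.

For a gate with inputs $z_1,z_2$ and value $1-d$, the polynomial $z_1z_2-2(z_1+z_2)d+3d$ is zero if the gate is correct and a positive integer otherwise. Let $\Pi$ be the sum of these polynomials. Then $\varphi(x)=T$ exactly when $\lambda\Pi(x)$ is at least the Hamming distance from $v$ to $v^*$. So $\varphi$ is a quadratic threshold function.

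To draw an instance, choose a uniform label and a uniform $\rho$. Take $v=v^*$ if the label is $T$, and a uniform $v\ne v^*$ otherwise. Output the consistent assignment with these inputs.

The blocker shows only $u$ on positive instances, and everything on negative ones. Any completion of a positive example is either inconsistent or, since $u$ determines $v$, has $v=v^*$. So the blocker reports explanations.

*Setting 2.* Add attributes $u'_1,\dots,u'_{4\lambda}$, and set $u'=u$ in the instances drawn. Let $\varphi'$ be the 3-decision list

$$(u_i\ne u_i'\text{ and }v_j\ne v_j^*)\to T;\qquad (u_i\ne u'_i)\to F;\qquad\text{then the list for }\varphi .$$

It agrees with $\varphi$ whenever $u=u'$.

On a positive instance, flipping any $u_i$ or $u_i'$ changes the label. So every explanation contains all of $(u,u')$. These values also suffice, so they form the unique minimal explanation.

On a negative instance, flipping $u_i$ or $u'_i$ triggers a rule of the first kind. Flipping any other attribute keeps $u=u'$ and violates a gate. Either way the label changes, so the only explanation is the whole instance.

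The data are thus those of Setting 1 with $u$ written twice, and one argument covers both settings.

*Hardness.* Suppose a learner runs in time $\tau$. Choose $v^*$ uniformly, give the learner $\tau$ blocked examples, and test its hypothesis on a fresh complete instance. The prediction equals the label with probability at least $(3/4)^2=9/16$. We modify this experiment twice, always stopping the learner after time $\tau$.

First, whenever the chosen label is $F$, draw $v$ uniformly from all of $\{0,1\}^\lambda$. This changes the success probability by at most $(\tau+1)2^{-\lambda}$.

Second, in each positive training example, replace $G(\rho)$ by an independent uniform string. The seed $\rho$ of such an example is used nowhere else. The whole experiment is computed by a circuit of size $\mathrm{poly}(\tau,n)$. If this size is at most $S$, then replacing the strings one at a time changes the success probability by at most $\tau/S$ in all.

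In the final experiment the training data are independent of $v^*$. Given those data and either test label, the test instance is the consistent assignment for a uniform pair $(\rho,v)$. So the success probability is at most $1/2$.

Therefore either $\mathrm{poly}(\tau,n)>S$ or $(2\tau+1)/S\ge1/16$. In both cases $\tau\ge S^{\Omega(1)}/\mathrm{poly}(n)$. ∎
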